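\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\e{{\bf e}} \def\g{{\bf g}} \def\q{{\bf q}} \def\s{{\bf s}}
\def\w{{\bf w}} \def\x{{\bf x}} \def\y{{\bf y}}
\def\bu{{\bf u}} \def\bv{{\bf v}}
\def\A{{\bf A}} \def\bH{{\bf H}} \def\I{{\bf I}} \def\M{{\bf M}}
\def\bxi{{\bm\xi}} \def\bnu{{\bm\nu}} \def\bpi{{\bm\pi}}
\def\bD{{\bm\Delta}} \def\tx{\tilde{\bf x}}
\def\prox{{\rm prox}}
\def\E{\mathbb{E}} \def\R{\mathbb{R}}
\def\sC{\mathcal{C}} \def\sE{\mathcal{E}} \def\sG{\mathcal{G}}
\def\sH{\mathcal{H}} \def\sK{\mathcal{K}} \def\sS{\mathcal{S}} \def\sW{\mathcal{W}}
\def\argmin{\mathop{\rm argmin}}

\title{A Stability Criterion for Proximal Stochastic Quasi-Newton Algorithms}
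\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proximal stochastic methods whose metric changes during the run. On smooth strongly convex problems, bounds on the eigenvalues of the metrics guarantee convergence for small step sizes. We determine exactly when this remains true with a polyhedral regularizer, a convex constraint, or both. A family of metrics is safe if and only if the non-smooth term is separable along the generalized eigenspaces of every two of its members. Otherwise, choosing between two metrics by a fair coin makes proximal SGD inconsistent and, in dimension at least four, makes Prox-SVRG exponentially unstable, for all small step sizes. We also disprove the linear convergence theorem of Luo, Chen, Zhang and Li for their own rank-one metric, and we restore linear convergence by storing one more vector.
\end{abstract}

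\section{Introduction}
Many estimators in machine learning are solutions of a problem of the form
\begin{equation}\label{prob}
\min_{\x\in\R^d} P(\x)=F(\x)+R(\x),\qquad F(\x)=\frac1n\sum_{i=1}^n f_i(\x),
\end{equation}
with smooth convex losses $f_i$ and a convex, possibly non-smooth, term $R$. Typical choices of $R$ are the $\ell_1$ norm, the nuclear norm and the indicator function of a convex set.

First-order methods treat $R$ through its proximal mapping. Proximal Newton-type methods \cite{becker,lee} evaluate that mapping in a metric that follows the curvature of $F$. For large $n$ the gradient is sampled, and the multistage scheme SVRG \cite{johnson,xiao} keeps a linear rate. When $R=0$ these ideas combine well: stochastic quasi-Newton methods converge for small step sizes as soon as the eigenvalues of their metrics lie between two positive constants \cite{byrd,moritz}.

Luo, Chen, Zhang and Li \cite{luo} sought the same conclusion for non-smooth $R$. They combined Prox-SVRG with a rank-one quasi-Newton metric, bounded its eigenvalues, and stated a linear rate. Related methods use L-BFGS metrics \cite{song} or lazily updated sketched Hessians \cite{sun}. Other analyses of changing metrics need more than eigenvalue bounds. They use monotone metrics or summable variation \cite{duchi,combettes}, or large mini-batches; the linear rate in \cite{li}, for example, allows only $O(\sqrt b)$ iterations per stage at batch size $b$. This leaves a basic question. Given $R$, between which metrics may a stochastic method switch freely?

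In this paper we answer the question for every $R$ that is a polyhedral function plus the indicator of a convex set. Say that $R$ \emph{splits} for two metrics $\bH,\bH'$ if it is a sum of functions on the eigenspaces of $\bH^{-1}\bH'$.
\begin{itemize}
\item If $R$ splits for every pair in a bounded family, then proximal SGD is consistent and Prox-SVRG converges linearly, however the metrics are selected from the past (Theorem~\ref{thm:suff}).
\item If $R$ fails to split for a single pair, both conclusions fail (Theorem~\ref{thm:nec}; the SVRG part needs $d\ge4$). The two metrics may be arbitrarily close and are selected by a fair coin. For each batch size and update period, one quadratic instance defeats all small step sizes.
\item The algorithm of \cite{luo}, with its own metric, can increase the expected error by a factor exponential in the stage length. Hence Theorem~2 of \cite{luo} is false (Theorem~\ref{thm:sr1}). Averaging the gradient estimates gives a linear rate for every $R$ and every bounded family (Theorem~\ref{thm:fix}).
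\end{itemize}
For the lasso, a family containing the identity is therefore safe only if all its members are diagonal. Product structure of this kind is often assumed for convenience, as in \cite{labarriere}. To our knowledge its necessity is new.

The cause of failure differs from the one found for Adam \cite{reddi}, where the metric is correlated with the current gradient sample. Here the two are independent. Each metric reflects the iterate off a boundary in its own oblique direction, and the noise decides which metric does most of the reflecting. The result is a sideways drift of the same order as the gradient. The effect is a relative of oblique reflection of diffusions \cite{harrison} and of Parrondo's games \cite{harmer}.

\section{Notation and Preliminaries}
Vectors are bold, $x_j$ is the $j$th coordinate of $\x$, and $\e_j$ is the $j$th unit vector. We write $t_+=\max\{t,0\}$, $\|\x\|_\bH^2=\x^T\bH\x$ and
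\[
\prox_Q^\bH(\x)=\argmin_\y\; Q(\y)+\tfrac12\|\y-\x\|_\bH^2 .
\]
The indicator function of a convex set $\sC$ is $\iota_\sC$, and its normal cone at $\x$ is $N_\sC(\x)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{asm:f}
Each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and $R$ is proper, closed and convex. The metrics belong to a set $\sH$ of symmetric matrices with $\gamma\I\preceq\bH\preceq\Gamma\I$, where $\gamma>0$.
\end{assumption}
Let $\x_*$ be the solution of (\ref{prob}), and put $p(\x)=P(\x)-P(\x_*)$. The necessity part of our criterion uses one more assumption.

\begin{assumption}\label{asm:R}
$R=\max_j\ell_j+\iota_\sK$, where the $\ell_j$ are finitely many distinct affine functions and $\sK$ is a closed convex set with nonempty interior.
\end{assumption}
A set $\sK$ with empty interior is covered by restricting all functions and metrics to its affine hull.

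A \emph{cell} of $R$ is a set $\{\x:R(\x)=\ell_j(\x)\}$ with nonempty interior. The cells cover $\sK$, because their union is closed and dense in $\sK$. A \emph{wall normal} is a nonzero vector parallel to $N_\sC(\x)$, where $\sC$ is a cell and $\x$ is a boundary point at which this cone is a single ray.

For positive definite $\bH,\bH'$, let $V_1,\dots,V_r$ be the eigenspaces of $\bH^{-1}\bH'$. Their direct sum is $\R^d$. We say that $R$ \emph{splits for} $(\bH,\bH')$ if there are functions $R_j$ on $V_j$ with
\[
R(\y_1+\dots+\y_r)=R_1(\y_1)+\dots+R_r(\y_r)\qquad\text{for all }\y_j\in V_j .
\]

\begin{lemma}\label{lem:split}
Under Assumption~\ref{asm:R}, $R$ splits for $(\bH,\bH')$ if and only if $\bH^{-1}\bnu$ and $\bH'^{-1}\bnu$ are parallel for every wall normal $\bnu$.
\end{lemma}
\begin{proof}
Choose coordinates with $\bH=\I$. The $V_j$ are then orthogonal, and the condition says that each wall normal lies in some $V_j$. If $R$ splits, a cell is the set of minimizers of a separable function, so it is a product. Its normal cones are products too, and a product that is a ray lies in one $V_j$.

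Conversely, assume the condition and let $\Pi_j$ be the orthogonal projector onto $V_j$. The subdifferential of a finite convex function at a point is the closed convex hull of the limits of its gradients at nearby points \cite[Theorem 25.6]{rock}. Apply this to the gauge of a cell $\sC$ about an interior point. It shows that $N_\sC(\x)$ is generated, as a closed convex cone, by limits of wall normals. Each such limit is mapped by $\Pi_j$ to itself or to zero, so $\Pi_jN_\sC(\x)\subseteq N_\sC(\x)$.

If $R=\ell$ on $\sC$, then $\partial R(\x)\subseteq\nabla\ell+N_\sC(\x)$ for $\x\in\sC$. Hence
\begin{equation}\label{eq:blockmono}
(\x-\x')^T\Pi_j(\bxi-\bxi')\ge0,\qquad \bxi\in\partial R(\x),\ \bxi'\in\partial R(\x'),
\end{equation}
whenever $\x,\x'$ lie in one cell. Any segment in $\sK$ can be cut into finitely many pieces that each lie in a cell, and $\partial R$ is nonempty on $\sK$. The pieces have a common direction, so adding their inequalities, after rescaling, proves (\ref{eq:blockmono}) on all of $\sK$.

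Thus each relation $T_j=\{(\Pi_j\x,\Pi_j\bxi):\bxi\in\partial R(\x)\}$ is monotone. The product of the $T_j$ is monotone and contains the maximal monotone operator $\partial R$, so it equals $\partial R$. Fix $\x^\circ\in\sK$ and set $R_j(\y)=R(\x^\circ-\Pi_j\x^\circ+\y)$ on $V_j$. The product structure gives $T_j\subseteq\partial R_j$, so $\partial R=\partial(\sum_jR_j)$ by maximality. A closed proper convex function is determined by its subdifferential up to a constant \cite[Theorem 24.9]{rock}, and therefore $R$ splits.
\end{proof}

\section{The Variable-Metric Proximal Stochastic Algorithm}
All the methods we consider take the step
\begin{equation}\label{eq:step}
\x_{k+1}=\prox_{\eta R}^{\bH_k}(\x_k-\eta\bH_k^{-1}\bv_k).
\end{equation}
The metric is constant on \emph{blocks} of $Z\ge1$ iterations. A rule for choosing it is \emph{admissible} if $\bH_k\in\sH$ is fixed before the mini-batch $\sS_k$ is drawn. It may depend on everything earlier. The mini-batch consists of $b$ independent uniform indices, and initial points lie in the domain of $R$.

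\emph{Proximal SGD} uses $\bv_k=\frac1b\sum_{i\in\sS_k}\nabla f_i(\x_k)$ and step sizes $\eta_k$ that are constant on blocks. The variance-reduced method is Algorithm~\ref{alg}. Both methods are invariant under affine changes of variables, provided the metrics are transformed as well.

\begin{algorithm}[ht]
\caption{Variable-metric Prox-SVRG}\label{alg}
\begin{algorithmic}
\STATE Given $\tx_0$, a step size $\eta$, a batch size $b$, a period $Z$ and a multiple $m$ of $Z$
\FOR{$s=1,2,\dots$}
\STATE $\x_0=\tx=\tx_{s-1}$
\FOR{$k=0,\dots,m-1$}
\STATE if $Z$ divides $k$, choose $\bH_k\in\sH$; otherwise set $\bH_k=\bH_{k-1}$
\STATE draw $\sS_k$ and set $\bv_k=\frac1b\sum_{i\in\sS_k}(\nabla f_i(\x_k)-\nabla f_i(\tx))+\nabla F(\tx)$
\STATE compute $\x_{k+1}$ by (\ref{eq:step})
\ENDFOR
\STATE $\tx_s=\frac1m\sum_{k=1}^m\x_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method of \cite{luo} has this form, with importance sampling and the memoryless SR1 metric of \cite{becker}. We describe it with both batch sizes and $Z$ equal to one. At iteration $k$, an index $i$ is drawn with probability $q_i$ proportional to the Lipschitz constant $L_i$ of $\nabla f_i$, and
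\[
\bv_k=(\nabla f_i(\x_k)-\nabla f_i(\tx))/(nq_i)+\nabla F(\tx).
\]
The metric uses an independent index $j$, which we take to be uniform, and the pair $\s=\x_{k-2}-\x_{k-3}$, $\y=\nabla^2f_j(\x_{k-2})\s$. For a parameter $0<\alpha<1$,
\begin{equation}\label{eq:sr1}
\tau=\frac{\s^T\y}{\|\y\|^2},\qquad
\bu=\frac{\s-\alpha\tau\y}{\sqrt{(\s-\alpha\tau\y)^T\y}},\qquad
\bH_k^{-1}=\alpha'\tau\I+\bu\bu^T .
\end{equation}
A safeguard with parameter $\epsilon_s\ge0$ sets $\bu={\bf0}$ if $(\s-\alpha\tau\y)^T\y\le\epsilon_s\|\y\|\,\|\s-\tau\y\|$. The pseudocode of \cite{luo} has $\alpha'=1$ and its analysis has $\alpha'=\alpha$; we treat both. The identity metric is used until $\s$ is available, and we replace $\s={\bf0}$ by any nonzero vector. Since $\|\s-\alpha\tau\y\|\le\|\s\|$, a Hessian with eigenvalues in $[l_1,l_2]$ gives
\begin{equation}\label{eq:srbound}
\frac{\alpha}{l_2}\I\preceq\bH_k^{-1}\preceq\frac{2}{(1-\alpha)l_1}\I .
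\end{equation}

\section{Convergence Analysis}
We begin with a standard inequality, which holds for any $R$ and any direction $\bv$.

\begin{lemma}\label{lem:descent}
Let $\eta\le\gamma/(2L)$, $\bH\in\sH$ and $\x^+=\prox^\bH_{\eta R}(\x-\eta\bH^{-1}\bv)$. Then
\[
p(\x^+)\le\Big(1-\frac{\eta\mu}{4\Gamma}\Big)p(\x)+\frac{\eta}{2\gamma}\|\bv-\nabla F(\x)\|^2-\frac{\gamma}{4\eta}\|\x^+-\x\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\bD=\bv-\nabla F(\x)$. Optimality of $\x^+$, with convexity and smoothness of $F$, gives for every $\y$
\[
p(\x^+)\le p(\y)+\frac{\|\x-\y\|_\bH^2-\|\x^+-\y\|_\bH^2-\|\x^+-\x\|_\bH^2}{2\eta}+\frac L2\|\x^+-\x\|^2-\bD^T(\x^+-\y).
\]
The last term is at most $\frac{\eta}{2\gamma}\|\bD\|^2+\frac1{2\eta}\|\x^+-\y\|_\bH^2$. Take $\y=\x+u(\x_*-\x)$ with $u=\eta\mu/(2\Gamma)$. Then $p(\y)\le(1-u)p(\x)$ and $\|\x-\y\|^2_\bH/(2\eta)\le up(\x)/2$.
\end{proof}

The error term in Lemma~\ref{lem:descent} is of order $\eta$, so a smaller step does not make it negligible. When $R$ splits, we can reduce it to order $\eta^2$. We use the Moreau envelope as a potential, an idea of Davis and Drusvyatskiy \cite{davis}.

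\begin{theorem}\label{thm:suff}
Let Assumption~\ref{asm:f} hold, and let $R$ split for every pair in $\sH$. There are $\eta_0,C>0$ such that the following hold for all $b$, $Z$ and all admissible rules.
\begin{itemize}
\item[(i)] If $\eta_k\le\eta_0$ and $\sum_k\eta_k=\infty$, proximal SGD satisfies $\limsup_k\E\|\x_k-\x_*\|^2\le C\limsup_k\eta_k$.
\item[(ii)] If $\eta\le\eta_0$ and $m\ge C/\eta$, Algorithm~\ref{alg} satisfies $\E\|\tx_s-\x_*\|^2\le C2^{-s}\|\tx_0-\x_*\|^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Work in coordinates in which $\I\in\sH$, with the constants of Assumption~\ref{asm:f} taken in these coordinates. Let $\M=\bH_k^{-1}$. It acts as a positive scalar on each $V_j$ of the pair $(\I,\bH_k)$, so $\M\partial R$ is monotone.

Put $\delta=\gamma/(2\Gamma L)$ and $\Phi(\x)=\min_\y\{p(\y)+\|\x-\y\|^2/(2\delta)\}$. The function $\Phi$ is convex, and
\[
\frac{\|\x-\x_*\|^2}{2(\delta+1/\mu)}\le\Phi(\x)\le\frac{\|\x-\x_*\|^2}{2\delta}.
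\]
Let $\y$ attain the minimum for $\x=\x_k$. Then $\bxi=(\x_k-\y)/\delta-\nabla F(\y)$ lies in $\partial R(\y)$. Strong convexity gives $p(\y)\le\|\x_k-\y\|^2/(2\mu\delta^2)$, so $\Phi(\x_k)\le C\|\x_k-\y\|^2$.

For some $\bxi^+\in\partial R(\x_{k+1})$ we have
\[
(\x_{k+1}-\y)+\eta\M(\bxi^+-\bxi)=\x_k-\y-\eta\M(\bv_k+\bxi).
\]
Take the inner product with $\x_{k+1}-\y$. Monotonicity shows that $\|\x_{k+1}-\y\|$ is at most the norm of the right-hand side. The mean of that side over $\sS_k$ is
\[
(\I-\eta\M/\delta)(\x_k-\y)-\eta\M(\nabla F(\x_k)-\nabla F(\y)),
\]
whose norm is at most $(1-\eta L/\gamma)\|\x_k-\y\|$ when $\eta\le\gamma\delta$. Using $\y$ as a trial point for $\Phi(\x_{k+1})$, we obtain
\[
\E\Phi(\x_{k+1})\le(1-c\eta)\E\Phi(\x_k)+C\eta^2\,\E\|\bv_k-\nabla F(\x_k)\|^2 .
\]
For SGD the conditional variance is at most $C(1+\Phi(\x_k))$. Hence $\E\Phi(\x_{k+1})\le(1-c\eta_k/2)\E\Phi(\x_k)+C\eta_k^2$ for small steps, which gives (i).

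For SVRG it is at most $L^2\|\x_k-\tx\|^2\le C(\Phi(\x_k)+\Phi(\tx))$. Summing over a stage and using convexity,
\[
\E\Phi(\tx_s)\le C\big((\eta m)^{-1}+\eta\big)\E\Phi(\tx_{s-1}),
\]
which gives (ii).
\end{proof}

If $R$ does not split, convergence can be obtained by changing the algorithm. Averaging the gradient estimates is a classical way to avoid large batches in constrained problems \cite{rusz}. The next proof adapts the potential function argument of \cite{gao} to SVRG and changing metrics.

\begin{theorem}\label{thm:fix}
In Algorithm~\ref{alg}, replace $\bv_k$ in (\ref{eq:step}) by $\w_k=(1-a)\w_{k-1}+a\bv_k$, where $a=2\eta L/\gamma$ and $\w_0=\nabla F(\tx)$ in each stage. Let Assumption~\ref{asm:f} hold, and let
\[
\eta\le\frac{\gamma^2\mu}{80\,\Gamma L^2},\qquad m\ge\frac{20\,\Gamma}{\eta\mu}.
\]
Then $\E p(\tx_s)\le2^{-s}p(\tx_0)$ for all $b$, $Z$ and all admissible rules.
\end{theorem}
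\begin{proof}
The conditional variance of $\bv_k$ is at most $4L(p(\x_k)+p(\tx))$ \cite[Corollary 3.5]{xiao}. Condition on $\tx$ and put $\bD_k=\w_k-\nabla F(\x_k)$. Then $\bD_0={\bf0}$ and
\[
\bD_{k+1}=(1-a)\big(\bD_k+\nabla F(\x_k)-\nabla F(\x_{k+1})\big)+a\big(\bv_{k+1}-\nabla F(\x_{k+1})\big).
\]
The last term has conditional mean zero, so
\[
\E\|\bD_{k+1}\|^2\le\E\Big[(1-a)\|\bD_k\|^2+\frac{L^2}{a}\|\x_{k+1}-\x_k\|^2+4a^2L\big(p(\x_{k+1})+p(\tx)\big)\Big].
\]
Let $\Psi_k=\E[p(\x_k)+\frac{\eta}{2\gamma a}\|\bD_k\|^2]$ and $u=\eta\mu/(4\Gamma)$. Combine the last inequality with Lemma~\ref{lem:descent}. The coefficient of $\|\x_{k+1}-\x_k\|^2$ is $-\gamma/(8\eta)$, and $2\eta aL/\gamma\le u/5$. Therefore
\[
\Psi_{k+1}\le\Psi_k-u\,\E p(\x_k)+\tfrac u5\big(\E p(\x_{k+1})+p(\tx)\big).
\]
Since $\Psi_0=p(\tx)$ and $\Psi_m\ge u\,\E p(\x_m)$, summation gives $\frac45u\sum_{k=1}^m\E p(\x_k)\le(1+um/5)p(\tx)$. The claim follows from $um\ge5$ and convexity.
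\end{proof}
The variance bound also holds for the importance sampling of \cite{luo}, with $L=\frac1n\sum_iL_i$. By (\ref{eq:srbound}), Theorem~\ref{thm:fix} therefore applies to their method under their assumptions.

\section{Divergence Analysis}
\subsection{The Drift along a Wall}
Let Assumption~\ref{asm:R} hold, and suppose that $R$ does not split for $(\bH_+,\bH_-)$. Write $\M_\pm=\bH_\pm^{-1}$. In each block, an independent fair coin selects one of the two metrics.

Lemma~\ref{lem:split} gives a cell $\sC$ and a boundary point with a unique normal direction $\bnu$ such that $\M_+\bnu$ and $\M_-\bnu$ are not parallel. Move this point to the origin, change variables so that $\M_++\M_-=2\I$, and rotate so that the inward normal is $\e_1$. The parts of $\M_\pm\e_1$ orthogonal to $\e_1$ are opposite and nonzero. After one more rotation,
\begin{equation}\label{eq:normal}
\M_++\M_-=2\I,\qquad \M_\pm\e_1=a_\pm(\e_1+c_\pm\e_2),\qquad a_\pm>0,\quad c_-<0<c_+ .
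\end{equation}
Moving an affine function from $R$ to the $f_i$ does not change the iterates, so we may assume $R=0$ on $\sC$.

Near the origin, $\sC=\{h\ge0\}$ with $h(\x)=x_1-\varphi(x_2,\dots,x_d)$, where $\varphi$ is convex and $\partial\varphi({\bf0})=\{{\bf0}\}$. For every $\epsilon>0$, the function $\varphi$ is therefore $\epsilon$-Lipschitz on a small neighborhood of the origin.

\begin{lemma}\label{lem:local}
Fix $\epsilon>0$, and let $\eta\le1$ and $\x\in\sC$. If $\x$ and $\bv$ are small enough, the step (\ref{eq:step}) with $\bH=\bH_\pm$ is the $\bH$-projection of $\x-\eta\M\bv$ onto $\sC$, where $\M=\bH^{-1}$. It has the form
\begin{equation}\label{eq:push}
\x^+=\x-\eta\M(\bv-\lambda\bnu),\qquad\lambda\ge0,\quad\lambda h(\x^+)=0,\quad\|\bnu-\e_1\|\le\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
The projection $\x^+$ has the form (\ref{eq:push}), with $\bxi=-\lambda\bnu\in N_\sC(\x^+)$ and $\|\bxi\|_\M\le\|\bv\|_\M$. It remains to show that $\bxi\in\partial R(\x^+)$.

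Fix an interior point $\x^\circ$ of $\sC$. Every affine piece other than zero is negative there. We can write $\bxi=\bxi'+\sum_jt_j\nabla\ell_j$, where $\bxi'\in N_\sK(\x^+)$, $t_j\ge0$, and the sum runs over the nonzero pieces that vanish at $\x^+$. Then $\bxi^T(\x^+-\x^\circ)\ge\sum_jt_j|\ell_j(\x^\circ)|$. For small $\bv$ this gives $\sum_jt_j\le1$, and hence $\bxi\in\partial R(\x^+)$.
\end{proof}

We call $\lambda\M\bnu$ the \emph{push} of the step. Define the linear function
\[
U(\x)=x_2-\theta x_1,\qquad\theta=\tfrac12\min\{c_+,1\}.
\]
It increases when the iterate falls straight toward the wall and when the iterate is pushed under $\M_+$. It decreases under the pushes of $\M_-$. The next lemma shows that suitable noise makes the pushes of $\M_+$ prevail at every distance from the wall. We use the elementary inequality
\begin{equation}\label{eq:hinge}
(\kappa t-y)_+\ge\kappa(t-y)_+\qquad(\kappa\ge1,\ y\ge0).
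\end{equation}

\begin{lemma}\label{lem:ratchet}
There are $\epsilon_0,r,C>0$, depending only on $\M_\pm$, with the following property. Consider a block of steps (\ref{eq:push}) with $\epsilon\le\epsilon_0$, conditionally on its past. Let $\zeta_0,\dots,\zeta_{Z-1}$ be averages of $b$ random signs each, all signs being independent of each other and of the coin. Suppose that numbers $G>0$ and $\sigma$, known at the start of the block, always satisfy $\epsilon\|\M\bv_k\|\le G$ and
\[
|\e_1^T\M\bv_k|\le G\ \text{ if }\M=\M_-,\qquad|\e_1^T\M\bv_k-\sigma\zeta_k|\le G\ \text{ if }\M=\M_+ .
\]
Then the mean push $\bpi=\E[\frac1Z\sum_k\lambda_k\M\bnu_k]$ satisfies
\[
\|\bpi\|\le C\Big(G+\frac{|\sigma|}{\sqrt{bZ}}\Big),\qquad\text{and}\qquad U(\bpi)\ge0\ \text{ if }|\sigma|\ge r\sqrt{bZ}\,G .
\]
\end{lemma}
\begin{proof}
We have $\|\M\|\le2$, and $\varphi$ is $\epsilon$-Lipschitz. So for $t\le Z$ and $a=a_\pm$,
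\[
\Big|\frac{h(\x_t)-h(\x_0)}{\eta}+\sum_{k<t}\e_1^T\M\bv_k-a\sum_{k<t}\lambda_k\Big|\le tG+6\epsilon\sum_{k<t}\lambda_k .
\]
Take $\epsilon_0\le\min\{a_+,a_-\}/12$, and put $\bar\lambda=\frac1Z\sum_k\lambda_k$, $\bar\zeta=\frac1Z\sum_k\zeta_k$ and $\bar h=h(\x_0)/(\eta Z)$. Apply the display just after the last push, where $h=0$, and at $t=Z$, where $h\ge0$. This gives
\begin{align*}
\tfrac12a_-\bar\lambda&\le(2G-\bar h)_+&&\text{if }\M=\M_-,\\
\tfrac12a_+\bar\lambda&\le2G+\tfrac{|\sigma|}{Z}\max_t\big|\textstyle\sum_{k<t}\zeta_k\big|&&\text{if }\M=\M_+,\\
\tfrac32a_+\bar\lambda&\ge(\sigma\bar\zeta-2G-\bar h)_+&&\text{if }\M=\M_+ .
\end{align*}
The first two lines and Doob's inequality bound $\|\bpi\|$.

A sum $S$ of $N$ random signs has $\E S^4\le3N^2$. By the Paley--Zygmund inequality and symmetry, $S\ge\sqrt N/2$ with probability at least $3/32$. So if $|\sigma|\ge r\sqrt{bZ}\,G$ with $r\ge8$, then $\sigma\bar\zeta\ge rG/2$ with at least that probability. The first and third lines and (\ref{eq:hinge}) now give
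\[
\E[\bar\lambda\mid\M_+]\ge c\,(r/4-1)\,\E[\bar\lambda\mid\M_-].
\]
For small $\epsilon_0$ we have $U(\M_+\bnu_k)\ge a_+\theta/2$ and $U(\M_-\bnu_k)\ge-5$. Hence $U(\bpi)\ge0$ when $r$ is large.
\end{proof}

We measure time so that a block lasts $\eta Z$. The \emph{drift} $DY$ of a process $Y$ is the conditional mean of its increment over a block, divided by $\eta Z$. The noise in $\bv_k$ has mean zero given the metric, and $\E\M=\I$. Therefore
\begin{equation}\label{eq:drift}
D\x=-\nabla F(\x)+\bpi+O\big(\eta\max_k\|\bv_k\|\big),
\end{equation}
where the maximum is over all outcomes of the block. A \emph{window} consists of $\lceil1/(\eta Z)\rceil$ consecutive blocks. Below, $o(1)$ refers to $\eta\to0$ with all other parameters fixed.

\begin{lemma}\label{lem:window}
Let $Y$ be adapted, with increments $O(\eta)$ before a stopping time. Given the past of a window, the following holds with probability $1-o(1)$. Between any two times $t\le t'$ of the window, up to the stopping time, the change of $Y$ differs from the sum of the terms $\eta Z\,DY$ by at most $\eta^{1/4}$. On this event, if $DY\ge a$ at all times of $[t,t')$ at which $Y\le l$, then
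\[
Y(t')\ge\min\big\{Y(t)+a(t'-t),\ l+\min\{a,0\}(t'-t)\big\}-o(1).
\]
\end{lemma}
\begin{proof}
The martingale part of the stopped process has $O(1/\eta)$ increments of size $O(\eta)$. By Azuma's maximal inequality, it exceeds $\eta^{1/4}/2$ in absolute value with probability at most $2e^{-c/\sqrt\eta}$. For the second claim, sum the drifts after the last time at which $Y>l$, or from $t$ if there is no such time.
\end{proof}
We call a window \emph{typical} if this event occurs for each of the finitely many processes under discussion.

\subsection{Necessity of Splitting}
\begin{theorem}\label{thm:nec}
Let Assumption~\ref{asm:R} hold, and suppose that $R$ does not split for $(\bH_+,\bH_-)$. Fix any $b$ and $Z$, and let a fair coin select the metric of each block. Each of the following holds for some two strongly convex quadratics $f_\pm$ and some $c,\eta_0>0$.
\begin{itemize}
\item[(i)] Proximal SGD started at $\x_*$ satisfies $\limsup_k\E\|\x_k-\x_*\|^2\ge c$ for all step sizes $\eta_k\le\eta_0$ with $\sum_k\eta_k=\infty$.
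\item[(ii)] Let $d\ge4$. For all $\eta\le\eta_0$, $m\ge2/\eta$ and $s\ge1$, there is an initial point $\tx_0\ne\x_*$ from which Algorithm~\ref{alg} satisfies
\[
\E\|\tx_s-\x_*\|^2\ge c\,e^{\eta ms}\|\tx_0-\x_*\|^2 .
\]
If $R$ is the indicator of a half-space, one initial point works for all $\eta$, $m$ and $s$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Use the coordinates (\ref{eq:normal}) and put $\bxi=(\e_2-c_-\e_1)/(a_+(c_+-c_-))$. Then $\e_1^T\M_-\bxi=0$ and $\e_1^T\M_+\bxi=1$. For small $\rho>0$, let
\[
f_\pm(\x)=\tfrac12\|\x\|^2+\rho x_1\pm\sigma\bxi^T\x,\qquad\sigma=6r\sqrt{bZ}\,\rho .
\]
Then $\bv_k=\x_k+\rho\e_1+\sigma\zeta_k\bxi$. By Lemma~\ref{lem:local} the origin is a fixed point of the exact gradient step, so $\x_*={\bf0}$.

Lemma~\ref{lem:descent} and induction give $\|\x_k\|\le C\rho$ on every sample path, with $C$ independent of $\rho$ and of the step sizes. So for small $\rho$, Lemma~\ref{lem:local} applies to every step, with $\epsilon$ as small as we wish.

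If $\|\x\|\le\rho$ at the start of a block and $\eta_0$ is small, Lemma~\ref{lem:ratchet} applies with $G=6\rho$. Then $U(\bpi)\ge0$, and (\ref{eq:drift}) gives $DU\ge\theta\rho/2-2\|\x\|$. If $\|\x\|>\rho$, we use $|DU|\le C\rho$. In both cases
\[
DU\ge\theta\rho/2-C'\|\x\|
\]
for a constant $C'$. Since $U(\x_k)$ is bounded and $\sum_k\eta_k=\infty$, it follows that $\limsup_k\E\|\x_k\|\ge\theta\rho/(2C')$.
\end{proof}

In (ii) the noise is zero at the start of each stage and scales with the distance from the snapshot. The instance must therefore create its own noise and sustain it. The coordinate $x_3$ below serves this purpose.

\begin{proof}[Proof of (ii)]
We first take $R$ to be the indicator of $\{x_1\ge0\}$. Then (\ref{eq:push}) always holds with $\epsilon=0$, and $\bpi$ lies in the span of $\e_1$ and $\e_2$.

\medskip\noindent\emph{Step 1: the instance.}
Let $\beta=52/\theta$, $\bxi=\e_4+\chi(\e_2-c_-\e_1)$ and
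\[
f_\pm(\x)=\tfrac12(K\bxi^T\x\pm x_3)^2+\tfrac12(\beta x_1+x_2)^2+\tfrac12(x_2-x_3)^2+\tfrac12x_2^2+\tfrac12\sum_{j\ge5}x_j^2 .
\]
The linear forms that appear are independent, so both functions are strongly convex and $\x_*={\bf0}$. We shall choose a small $\delta$, then a small $\chi$, and finally a small $\eta$. The number $K$ is determined by $\delta$ and $\chi$ below. Constants $C$ depend only on $\M_\pm$.

Put $z=K^2\bxi^T\x$ and $w=x_3-\tilde x_3$. The gradient $\g=\nabla F(\x)$ has coordinates
\[
g_1=\beta(\beta x_1+x_2)-\chi c_-z,\quad g_2=\beta x_1+3x_2-x_3+\chi z,\quad g_3=2x_3-x_2,\quad g_4=z,
\]
and $g_j=x_j$ for $j\ge5$. The SVRG direction is
\[
\bv=\g+\zeta K\big(w\,\bxi+\bxi^T(\x-\tx)\,\e_3\big).
\]
In the rest of the proof, $j$ ranges over $\{3,5,6,\dots,d\}$. Define the cone
\[
\sW=\{U>0,\ 0\le x_1\le U,\ |z|\le U,\ |x_j|\le U/8\}.
\]
For a snapshot $\tx\in\sW$, define the region
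\[
\sG=\{U\ge U(\tx)/2,\ 0\le x_1\le2U,\ |z|\le2U,\ |x_j|\le U/4,\ w\ge-2\delta U\}.
\]
In $\sG$ we have $U\le x_2\le2U$, $|w|\le U/2$ and $\|\x\|+\|\tx\|\le CU$.

By (\ref{eq:normal}), $\e_1^T\M_\pm\e_3=\e_1^T\M_-\bxi=0$ and $\e_1^T\M_+\bxi=\chi a_+(c_+-c_-)$. For a block that starts in $\sG$, Lemma~\ref{lem:ratchet} thus applies with $\sigma=K\chi a_+(c_+-c_-)w$ and $G=C_1U$, where $C_1$ depends only on $\M_\pm$. Define $K$ by
\[
K\chi a_+(c_+-c_-)=rC_1\sqrt{bZ}/\delta .
\]
Then
\begin{equation}\label{eq:pi}
\|\bpi\|\le C(U+|w|/\delta),\qquad\text{and}\qquad U(\bpi)\ge0\ \text{ if }w\ge\delta U .
\end{equation}

\medskip\noindent\emph{Step 2: drifts in $\sG$.}
By (\ref{eq:drift}),
\[
DU=51\beta x_1+49x_2+x_3-\chi(1+\theta c_-)z+U(\bpi)+o(U)\ge48U+U(\bpi),
\]
and $|DU|\le C(U+|w|/\delta)$. Increments over a block are $O(\eta)U$. Hence $D\log U=DU/U+o(1)$, and for $Y\in\{x_1,x_j,z,w\}$,
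\[
D(Y/U)=DY/U-(Y/U)\,DU/U+o(1).
\]
We obtain four facts.
\begin{itemize}
\item[(a)] We have $|Dz+K^2z|\le CK^2(\chi/\delta)U$. So for small $\chi$, $D(\pm z/U)\le-1$ whenever $\pm z/U\ge1/2$.
\item[(b)] If $x_1/U\ge1/2$, the wall cannot be reached during the block. Then $\bpi={\bf0}$ and $D(x_1/U)\le-1$.
\item[(c)] If $|w|\le2\delta U$, then $|D\log U|$ and $|D(x_j/U)|$ are at most $C$. Also $Dw=x_2-2x_3+o(U)\ge U/2-o(U)$. So $D(w/U)\ge1/4$ for small $\delta$.
\item[(d)] If $w\ge\delta U$, then $DU\ge48U$ by (\ref{eq:pi}). So $D\log U\ge47$, and $D(\pm x_j/U)\le-1$ whenever $\pm x_j/U\ge1/16$. The tightest case is $D(x_3/U)\le2-50/16+o(1)$.
\end{itemize}

\medskip\noindent\emph{Step 3: one stage.}
Start a stage at $\tx\in\sW$, stop it at the first block boundary outside $\sG$, and suppose that all its windows are typical. We apply Lemma~\ref{lem:window} to $\log U$ and to the ratios above.

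By (c), $w/U\ge\min\{t/4,2\delta\}-o(1)$ in the first window, so $w\ge\delta U$ from time $5\delta$ on. Until then, (c) or (d) applies to each block. For small $\delta$, this keeps $U\ge0.9\,U(\tx)$ and $|x_j|\le3U/16$ up to time $5\delta$. Now (a), (b) and (d) show that the process does not leave $\sG$ in the first window. At its end,
\begin{equation}\label{eq:inner}
x_1/U,\ |z|/U\le\tfrac12+o(1),\qquad|x_j|/U\le\tfrac1{16}+o(1),\qquad w/U\ge2\delta-o(1).
\end{equation}
The same facts preserve (\ref{eq:inner}) throughout each later window. The errors do not accumulate, because the drifts are strict and Lemma~\ref{lem:window} restores the same bounds at the end of every window. So the process is never stopped, and
\begin{equation}\label{eq:growth}
U(t')\ge\tfrac12e^{40(t'-t)}U(t)\qquad\text{for }0\le t\le t'\le T:=\eta m .
\end{equation}
Iterates inside a block differ from those at its boundary by $o(U)$.

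Consider the linear functions $U-x_1$, $U\pm z$ and $U/8\pm x_j$ that define $\sW$. Each is at least $-2U$ in the first window and, by (\ref{eq:inner}), at least $U/32$ afterwards. By (\ref{eq:growth}) and $T\ge2$, the sum of $U$ over the later iterates exceeds $64$ times its sum over the first window. So the new snapshot lies in $\sW$. The last half unit of time alone shows that its value of $U$ is at least $e^{2T}U(\tx)$.

A stage has at most $2T$ windows. For small $\eta$, all windows of $s$ stages are therefore typical with probability at least $(1-o(1))^{2Ts}\ge e^{-Ts}$. For every $\tx_0\in\sW$ we conclude that $\E\|\tx_s\|^2\ge c\,e^{3Ts}\|\tx_0\|^2$.

\medskip\noindent\emph{Step 4: general $R$.}
Keep the same $f_\pm$ and fix $\eta$, $m$ and $s$. Take $\y\in\sW$ with $y_1>0$. For small $t>0$, the initial point $t\y$ lies in $\sC$ and all iterates of the first $s$ stages are $O(t)$. By Lemma~\ref{lem:local}, the iterates divided by $t$ follow the projected method on $\sC/t$.

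As $t\downarrow0$, the sets $\sC/t$ increase to a dense subset of $\{x_1\ge0\}$. The projections onto them are nonexpansive and converge to the projections onto the half-space. There are finitely many sample paths, so $\E\|\tx_s\|^2/\|t\y\|^2$ converges to its value for the half-space.
\end{proof}

For general $R$, part (ii) asserts local instability, since the initial point approaches $\x_*$ as $s$ grows. That point lies in $\sC$, so the same lower bound holds for the objective gap $p$. Theorems~\ref{thm:suff} and~\ref{thm:nec} together give the criterion.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{asm:R} hold, and fix $\sH$, $b$ and $Z$. Conclusion (i) of Theorem~\ref{thm:suff} holds for every finite sum satisfying Assumption~\ref{asm:f} if and only if $R$ splits for every pair in $\sH$. For $d\ge4$, the same is true of conclusion (ii).
\end{corollary}

Lemma~\ref{lem:split} makes the criterion explicit. For the $\ell_1$ norm, a box or the nonnegative orthant, the wall normals are the multiples of the $\e_j$. The condition is then that $\bH'\bH^{-1}$ be diagonal. It fails for $\I$ and $\I+\bu\bu^T$ as soon as $\bu$ has two nonzero entries. For a Euclidean ball every direction is a wall normal, so the metrics must be proportional. The SVRG criterion also extends to the nuclear norm, which lies outside Assumption~\ref{asm:R}.

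\begin{corollary}
Let $R$ be the nuclear norm on $d_1\times d_2$ matrices, with $k=\min\{d_1,d_2\}\ge3$. If $\bH_+$ and $\bH_-$ are not proportional, then conclusion (ii) of Theorem~\ref{thm:nec} holds.
\end{corollary}
\begin{proof}
Let ${\bf U},{\bf V}$ have $k$ orthonormal columns, and put $\ell({\bf X})=\langle{\bf UV}^T,{\bf X}\rangle$. The function $R-\ell$ is nonnegative and positively homogeneous. Its zero set $\sC=\{{\bf USV}^T:{\bf S}\succeq0\}$ spans a space $W$ of dimension at least six.

Suppose that the metrics are not proportional on $W$. The wall normals of the semidefinite cone include all matrices $\bu\bu^T$ with $\|\bu\|=1$. They form a connected spanning set, so only a scalar operator has them all as eigenvectors. By Lemma~\ref{lem:split}, Theorem~\ref{thm:nec}(ii) applies to $\iota_\sC$ on $W$. Extend its quadratics by adding a squared norm on $W^\perp$, and subtract $\ell$. Multiplying the initial point by $t$ and dividing the iterates by $t$ replaces $R-\ell$ by $(R-\ell)/t$. As $t\downarrow0$, the proximal mappings of this function converge to the projections onto $\sC$. The bound carries over as in Step~4.

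Otherwise $\|{\bf X}\|_{\bH_+}/\|{\bf X}\|_{\bH_-}$ is constant on each $W\setminus\{{\bf0}\}$. Two rank-one matrices with orthogonal left factors and orthogonal right factors lie in a common $W$. Since $k\ge3$, any two rank-one matrices are linked in this way through a third. Every matrix shares some $W$ with a rank-one matrix, by the singular value decomposition. So the ratio is constant everywhere, contrary to the hypothesis.
\end{proof}

\subsection{The Rank-One Quasi-Newton Metric}
Theorem~2 of \cite{luo} asserts that $\E p(\tx_s)\le\rho^sp(\tx_0)$ with $\rho<1$, for all small $\eta$ and all sufficiently large $m$. Its proof telescopes the distances $\|\x_k-\x_*\|^2_\bH$ over a stage, although $\bH$ changes within the stage. Theorem~\ref{thm:nec} shows that no argument based only on eigenvalue bounds can close this gap. We now show that the statement also fails for the specific metric (\ref{eq:sr1}).

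\begin{theorem}\label{thm:sr1}
Fix $0<\alpha<1$, $\alpha'\in\{\alpha,1\}$ and $\epsilon_s\ge0$. There are strongly convex quadratics $f_1,\dots,f_n$ on $\R^3$, a half-space constraint, an initial point and $c,\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and all sufficiently large $m$, the method of \cite{luo} with batch sizes one and $Z=1$ satisfies $\E p(\tx_1)\ge e^{c\eta m}$.
\end{theorem}

\begin{proof}
For $\s\ne{\bf0}$, let $t(\s)$ be the sine of the angle between $\s$ and the third axis. Constants $c,C$ depend only on $\alpha$ and $\epsilon_s$ until Step~5.

\medskip\noindent\emph{Step 1: the instance.}
Let $\A=\I-\varsigma\big((\e_1+\e_2)\e_3^T+\e_3(\e_1+\e_2)^T\big)$, and let $\M^0(\s)$ be the inverse metric (\ref{eq:sr1}) for $\y=\A\s$. For small $\varsigma>0$, the matrix $\A$ is positive definite and the safeguard is inactive near $\s=\e_3$. At $\s=\e_3$, the vector $\s-\alpha\tau\y=(\alpha\tau\varsigma,\alpha\tau\varsigma,1-\alpha\tau)^T$ is positive, so all entries of $\M^0$ are positive. Moreover $\M^0$ depends only on the line through $\s$. Hence there are $t_*,c>0$ and $\theta\in(0,1/2]$ such that, with $U=x_2-\theta x_1$,
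\begin{equation}\label{eq:special}
M^0_{13}\ge c\quad\text{and}\quad U(\M^0\e_1)\ge c\qquad\text{whenever }t(\s)\le t_* .
\end{equation}

Choose $\beta$ with $\alpha(\theta\beta-3)\ge5$. We then choose, in this order, large numbers $\Lambda$, $B$, $n$ and small numbers $\omega$, $\eta$. Put $K=\sqrt n$, $J=\Lambda K$ and
\begin{gather*}
Q_\pm(\x)=\tfrac12(Kx_3\pm x_2)^2+\tfrac12(\beta x_1+x_2)^2+\tfrac12x_2^2,\\
f_1=\tfrac n2Q_+,\qquad f_2=\tfrac n2Q_-,\qquad f_3=\tfrac{\omega}{2J}\x^T\A\x,\qquad f_i=\tfrac\omega2\|\x\|^2\quad(i\ge4).
\end{gather*}
The constraint is $x_1\ge0$, so $\x_*={\bf0}$. The initial point is $\tx=2\e_3/K$; a translation moves it to the origin, as in \cite{luo}.

Write $\eta'=\eta/\omega$ and $\M=\omega\bH_k^{-1}$, and let an iteration last $\eta'$ units of time. The notation $O_n$ allows constants that depend on $n$ and on the earlier parameters. The Hessian index $j$ gives
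\[
\M=\alpha'\I+(1-\alpha)\frac{\s\s^T}{\|\s\|^2}\ \ (j\ge4),\qquad\M=J\M^0(\s)\ \ (j=3),\qquad\|\M\|=O_n(\omega)\ \ (j\le2).
\]
The gradient index is $i\ge3$ with probability $O_n(\omega)$, and then $\|\bv\|=O_n(1+\|\x\|)$. The indices $i=1,2$ are equally likely. For them, up to an error $O_n(\omega)(1+\|\x\|)$,
\begin{equation}\label{eq:vsr}
\bv=\nabla Q_\pm(\x)\mp2\e_2=\g\pm\big(Kx_2\e_3+(z/K-2)\e_2\big),
\end{equation}
where $z=K^2x_3$ and $\g=(\beta^2x_1+\beta x_2,\ \beta x_1+3x_2,\ z)^T$. The displacement of a step is
\begin{equation}\label{eq:disp}
\bD=-\eta'\M(\bv-\lambda\e_1),\qquad\lambda=(\e_1^T\M\bv-x_1/\eta')_+/M_{11},
\end{equation}
and the Cauchy--Schwarz inequality gives $\|\lambda\M\e_1\|\le\|\M\|\,\|\bv\|$.

\medskip\noindent\emph{Step 2: a finite sequence of draws leads close to $\e_2$.}
First draw $(i,j)=(1,4)$ repeatedly. After the initial iterations, $\alpha\I\preceq\M\preceq2\I$. The direction $\bv$ is the exact gradient of an $O_n(\omega)$ perturbation of $Q_+-2x_2$. By Lemma~\ref{lem:descent}, the iterates come within $O_n(\omega)$ of the constrained minimizer $(0,1,-1/K)^T$.

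Next draw $(2,4)$ until $x_3\ge0$. As long as $-2/K\le x_3\le0$ and $(x_1,x_2)$ is within $1/2$ of $(0,1)$, we have $v_3\le-K/3$ and $|v_1|+|v_2|\le C$. From (\ref{eq:disp}),
\[
(\M^{-1}\bD)_3=-\eta'v_3,\qquad\bD^T\M^{-1}\bD\le-\eta'\bv^T\bD .
\]
The first relation gives $\|\bD\|\ge\alpha\eta'|v_3|$. The second then gives $\Delta_3\ge\alpha\|\bD\|/4$ for large $K$. So this phase ends after a path of length $O(1/K)$, with $x_1=O(1/K)$, $x_2=1+O(1/K)$ and $z=o(1)$. The number of draws used and their probability do not depend on $m$.

\medskip\noindent\emph{Step 3: the steps align with the third axis.}
From now on the draws are random, and we work in the region
\[
\sG=\{U\ge1/4,\ 0\le x_1\le2U,\ |z|\le2BU\}.
\]
For $i\le2$ and large $n$, (\ref{eq:vsr}) gives $|v_1|+|v_2|\le CU$ and $KU/2\le|v_3|\le3KU$, with $v_3>0$ for $i=1$. Call an iteration \emph{ordinary} if $i\le2$ and $j\ge4$. This fails with probability at most $4/n$. Let $t_k=t(\s)$ at iteration $k$.

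In an ordinary iteration, $\M=\alpha'(\I+\q\q^T)$, where $\q$ is parallel to $\s$ and $\|\q\|^2=\kappa:=(1-\alpha)/\alpha'$. For some $\vartheta\in[0,1]$, the displacement is $-\eta'$ times the image of $\bv$ under the linear map
\[
\bv\mapsto\M\big(\bv-\vartheta\,\e_1\e_1^T\M\bv/M_{11}\big).
\]
This map has norm at most $4$. It sends $\e_3$ to
\[
\alpha'\big((1-\vartheta)q_1q_3,\ \psi q_2q_3,\ 1+\psi q_3^2\big)^T,\qquad\psi=1-\frac{\vartheta q_1^2}{1+q_1^2}\in[1-\vartheta,1].
\]
That vector has norm at least $\alpha$. The tangent of its angle with the third axis is at most $\kappa t_k\sqrt y/(1+\kappa y)$, where $y=1-t_k^2$. Its squared sine is therefore at most
\[
\frac{\kappa^2t_k^2\,y}{1+(2\kappa+\kappa^2)y}\le\rho^2t_k^2,\qquad\rho:=\frac{\kappa}{1+\kappa}<1 .
\]
Since $\bv$ makes an angle $O(1/K)$ with the third axis, $t_{k+3}\le\rho t_k+C/K$ after an ordinary iteration.

Set $u_k=1$ for the first three random iterations. Set $u_{k+3}=\rho u_k$ if iteration $k$ is ordinary, and $u_{k+3}=1$ otherwise. Then $t_k\le u_k+C/K$. The adapted process $Y_k=\eta'(u_k+u_{k+1}+u_{k+2})/(1-\rho)$ is $O(\eta')$ and satisfies
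\begin{equation}\label{eq:corr}
DY_k\le-u_k+C/n .
\end{equation}

\medskip\noindent\emph{Step 4: the mean push.}
Let $\sE$ denote any term bounded in norm by a multiple of $(Ku_k+1/K)U$, where the multiple may depend on $\Lambda$ and $B$ but not on $n$. The indices $i$ and $j$ are independent, and $J/n=\Lambda/K$. Hence
\[
D\x=-\big(\alpha'\I+(1-\alpha)\e_3\e_3^T\big)\g+\bpi+\sE,\qquad\bpi=\E[\lambda\M\e_1].
\]
Draws with $i\ge3$ or $j\le2$ contribute $O_n(\omega)U$ to $\bpi$, which is $\sE$ for small $\omega$.

In an ordinary iteration $|M_{13}|\le t_k$, so $\e_1^T\M\bv\le C_1U+CKu_kU$, with $C_1$ independent of $\Lambda$ and $B$. Put $\nu_k=(C_1U-x_1/\eta')_+$. The ordinary draws contribute a vector of norm at most $C\nu_k+\sE$.

The draws with $j=3$ and $i\le2$ contribute a vector of norm at most $CJKU/n=C\Lambda U$. If $t_k\le t_*$, their pushes do not decrease $U$, by (\ref{eq:special}). For $i=1$ we also have $\e_1^T\M\bv\ge cJKU$. By (\ref{eq:hinge}), these draws then add at least $c(JK/n)\nu_k=c\Lambda\nu_k$ to $U(\bpi)$. If $t_k>t_*$, then $u_k\ge t_*/2$, and all contributions are $\sE$.

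For large $\Lambda$ we conclude that
\[
U(\bpi)\ge-\sE,\qquad\|\bpi\|\le C_2U+\sE,
\]
with $C_2$ independent of $B$ and $n$. Also $\bpi={\bf0}$ when $x_1\ge U/2$ and $\eta$ is small.

\medskip\noindent\emph{Step 5: growth.}
Take $B=C_2+2$, and note that $\alpha'(\theta g_1-g_2)\ge5U$ and $\alpha'g_1\ge5U$. For large $n$, the following hold in $\sG$:
\begin{align*}
D\log U&\ge5-\sE/U,\\
D(x_1/U)&\le-5+\sE/U&&\text{if }x_1/U\ge1/2,\\
D(\pm z/U)&\le-K^2(1-\sE/U)&&\text{if }\pm z/U\ge B .
\end{align*}
Add to each of these processes a suitable multiple of $Y_k$, not depending on $\eta$. This changes the process by $o(1)$. By (\ref{eq:corr}), it replaces $Ku_k$ in the bound on the drift by $O(K/n)=O(1/K)$. For large $n$, the first drift is then at least $4$ and the others are at most $-1$.

By Lemma~\ref{lem:window}, as long as the windows are typical, the process stays in $\sG$ and $U(t)\ge e^{3t}/2$. Here $t$ is the time since the end of Step~2. For small $\eta$, this event has probability at least $e^{-t-1}$. On it, all iterates after Step~2 have $x_2\ge U>0$, so the last iterate alone bounds the second coordinate of $\tx_1$ from below, up to $O(1/m)$.

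Thus $\E\|\tx_1\|^2\ge c_\eta\,e^{5\eta'm}/m^2$ for large $m$, where $c_\eta>0$ does not depend on $m$. Strong convexity completes the proof.
\end{proof}

This is a statement about expectations, as is the theorem it refutes. We do not claim that the sequence of draws in Step~2 is likely.

\section{Conclusion}
For polyhedral regularizers and convex constraints, a proximal stochastic method can switch freely among bounded metrics exactly when the non-smooth term splits for every pair of them. Without splitting, no fixed batch size or update period gives a guarantee for all problems, however small the step size. The rank-one method of \cite{luo} suffers from this effect, and averaging its gradient estimates removes it. Two cases remain open: the SVRG criterion in dimensions two and three, and a necessary condition for general curved regularizers such as the group lasso.

\end{document}
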